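# STABILITY OF THE BREGMAN PROXIMAL ALGORITHM UP TO THE BOUNDARY: THE CRITICAL DIMENSION IS FOUR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zaslavski (2010) proved that the proximal algorithm generated by a Bregman function with surjective gradient tolerates small nonsummable errors, if the convex objective has bounded level sets and its domain lies in the open zone of the Bregman function. We study objectives whose domain meets the zone but may reach its boundary. In $R^n$ with $n\le4$, stability still holds for all such Bregman functions and objectives. If $n\ge5$, then every zone other than $R^n$ carries a Bregman function and a linear program for which, with step sizes in a given compact interval, arbitrarily small errors can make the iterates converge to a maximizer. In every dimension, stability holds for almost every small linear perturbation of the objective. On a nonpolyhedral semialgebraic zone, every Legendre kernel fails for some objective.

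*Mathematics Subject Classification:* 49M37, 90C25, 90C31.

*Key words and phrases:* Bregman functions, Computational errors, Morse–Sard theorem, Proximal methods.

## 1. Introduction

Let $S\subset R^n$ be a nonempty open convex set with closure $C$. We study the problem

$$(P)\qquad \min\{f(x):\ x\in C\}.$$

We call $f:R^n\to R^1\cup\{\infty\}$ *admissible* if it is convex and lower semicontinuous, its sublevel sets are bounded, and

$$\operatorname{dom}f\subset C,\qquad \operatorname{dom}f\cap S\ne\emptyset .$$

Its minimal value is denoted by $f_*$ and its set of minimizers by $X_*$. The indicator function of a set $P$ is denoted by $\iota_P$.

For a convex function $\psi$ which is differentiable on $S$, put

$$D_\psi(x,y)=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle,\qquad y\in S.$$

In this paper a *Bregman function with zone* $S$ is a function $\psi:C\to R^1$ which satisfies the standing assumptions of Zaslavski [22]:

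(i) $\psi\in C^1(S)$;

(ii) on $C$, the function $\psi$ is continuous and strictly convex;

(iii) the functions $D_\psi(\cdot,y)$, $y\in S$, and $D_\psi(x,\cdot)$, $x\in C$, have bounded sublevel sets;

(iv) $D_\psi(z,y_j)\to0$ whenever $y_j\in S$ and $y_j\to z$;

(v) $x_j\to z$ whenever $\{x_j\}$ is bounded, $y_j\to z$ and $D_\psi(x_j,y_j)\to0$;

(vi) $\nabla\psi(S)=R^n$.

For $y\in S$ and $\lambda>0$ set

$$f_\lambda(y)=\min\{f(x)+\lambda^{-1}D_\psi(x,y):\ x\in C\},$$

and let $T_\lambda y\in S$ be the minimizer. The algorithm of Censor and Zenios [4] and Chen and Teboulle [5] is $x^{(k+1)}=T_{\lambda_k}x^{(k)}$. By [5],

$$f(x^{(k)})-f(u)\le\sigma_k^{-1}D_\psi(u,x^{(0)}),\qquad u\in C,\quad k\ge1,\tag{1.1}$$

where $\sigma_k=\lambda_0+\dots+\lambda_{k-1}$. For a computed sequence $\{x^{(k)}\}\subset S$, the error of a step can be measured by either of the nonnegative numbers

$$e_k=\|x^{(k+1)}-T_{\lambda_k}x^{(k)}\|,\qquad e_k'=f(x^{(k+1)})+\lambda_k^{-1}D_\psi(x^{(k+1)},x^{(k)})-f_{\lambda_k}(x^{(k)}).$$

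Zaslavski [22] considered step sizes in a compact subinterval of $(0,\infty)$. He proved that if either error stays below a small constant, then all sufficiently late iterates are approximate solutions. His theorems assume that

$$\operatorname{dom}f\subset S.\tag{1.2}$$

This keeps every sublevel set of $f$ away from the boundary of $S$. However, a principal use of a Bregman function is to enforce the constraint $x\in C$, and (1.2) excludes every problem in which this constraint is active. For the entropy on the orthant, it excludes every solution with a zero coordinate. Our goal is to find out when (1.2) can be removed.

Nonsummable errors for the quadratic kernel are treated in [12, 23]. For general Bregman functions, the results of [7, 18, 20] impose summable or relative error criteria on the optimality conditions of the subproblems. Schlisselberg, Sherman, Koren and Mansour [17] study inexact online mirror descent with tolerances which depend on the number of iterations. Chen, Li and So [6] show, for separable kernels, that exact iterations can stay arbitrarily long near nonoptimal boundary points. Near such a point, errors of any fixed size can stop the algorithm altogether. The issue is therefore whether small errors, acting for an unlimited time, can lead the iterates to such points from a fixed initial point.

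We treat both kinds of errors together. A *$\delta$-trajectory* consists of points $x^{(k)}\in S$, $k\ge0$, and $w^{(k)}\in C$, $k\ge1$, such that for all $k\ge0$

$$f(w^{(k+1)})+\lambda_k^{-1}D_\psi(w^{(k+1)},x^{(k)})\le f_{\lambda_k}(x^{(k)})+\delta,\qquad \|x^{(k+1)}-w^{(k+1)}\|\le\delta.\tag{1.3}$$

If $e_k\le\delta$, take $w^{(k+1)}=T_{\lambda_k}x^{(k)}$. If $e_k'\le\delta$, take $w^{(k+1)}=x^{(k+1)}$.

We say that the pair $(\psi,f)$ is *stable* if for each $\epsilon>0$, $\bar\lambda>0$, $u\in X_*$ and compact set $K\subset S$ there is $\delta>0$ with the following property: every $\delta$-trajectory with $x^{(0)}\in K$ and all $\lambda_k\ge\bar\lambda$ satisfies

$$f(w^{(k)})-f_*\le\sigma_k^{-1}D_\psi(u,x^{(0)})+\epsilon\quad\text{for all }k\ge1.\tag{1.4}$$

Points with nearly minimal values are close to $X_*$. Hence stability implies the conclusions of Theorems 1.2 and 1.3 of [22], with no upper bound on the step sizes.

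Our two main results show that the answer depends on the dimension.

**Theorem 1.1.** *Let $n\le4$. Then $(\psi,f)$ is stable for every Bregman function $\psi$ with zone $S$ and every admissible $f$.*

**Theorem 1.2.** *Let $n\ge5$, let $0<\bar\lambda_0\le\bar\lambda_1$, and let $\psi_0$ be a Bregman function with zone $S\ne R^n$. Then there exist a convex function $\chi:R^n\to R^1$ of class $C^2$ on $S$, an $n$-dimensional box $Q\subset C$ and a nonzero linear function $\ell$ such that $\psi=\psi_0+\chi$ is a Bregman function with zone $S$ and the following assertion holds for $\psi$ and $f=\ell+\iota_Q$.*

*For each $x^{(0)}\in S$, each $\{\lambda_k\}\subset[\bar\lambda_0,\bar\lambda_1]$ and each $\delta>0$ there is a sequence $\{x^{(k)}\}_{k\ge1}\subset S\cap Q$ which satisfies*

$$e_k+e_k'\le\delta\ \text{ for all }k\ge0,\qquad \sum_{k=0}^\infty(e_k+e'_k)<\infty,$$

*and converges to a maximizer of $\ell$ on $Q$.*

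Thus, on a given zone, (1.2) can be removed for all Bregman functions and all admissible objectives if and only if $n\le4$ or $S=R^n$. The sum of the errors in Theorem 1.2 is finite but not small. There is no conflict with [7], where the errors are measured differently.

The next result shows that this failure is exceptional.

**Theorem 1.3.** *Let $n$ be arbitrary, let $\psi$ be a Bregman function with zone $S$ and let $f$ be admissible.*

*(a) The pair $(\psi,f-\langle c,\cdot\rangle)$ is stable for Lebesgue almost every $c\in R^n$ for which $f-\langle c,\cdot\rangle$ is admissible.*

*(b) If the restriction of $\psi$ to every open segment contained in $C$ is differentiable, then $(\psi,f)$ is stable.*

An admissible $f$ grows at least linearly, so $f-\langle c,\cdot\rangle$ is admissible for all small $c$. Part (b) covers every separable Bregman function on a box, in particular the entropy on the orthant.

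Some kernels used in practice are not Bregman functions. A *Legendre function with zone* $S$ is a lower semicontinuous convex function $\psi:R^n\to R^1\cup\{\infty\}$ such that $\operatorname{int}\operatorname{dom}\psi=S$, $\psi$ is differentiable and strictly convex on $S$, and $\|\nabla\psi(y)\|\to\infty$ as $y$ tends to a boundary point of $S$. For these kernels, curvature of the boundary is an obstruction which no choice of $\psi$ removes.

**Theorem 1.4.** *Let $\psi$ be a Legendre function with zone $S$, let $E$ be an affine subspace which meets $S$, and put $P=C\cap E$. Let $z:[0,1]\to P$ and $\nu:[0,1]\to R^n$ be continuous, let $z(1)\ne z(0)$, and assume that $z(s)$ is the only maximizer of $\langle\nu(s),\cdot\rangle$ on $P$ for each $s$. Let $f=f^0+\iota_P$, where $f^0:R^n\to R^1$ is convex, and assume that $X_*=\{z(0)\}$.*

*Then for each $x^{(0)}\in S$, each sequence $\{\lambda_k\}$ in a compact subinterval of $(0,\infty)$ and each $\delta>0$ there is a sequence $\{x^{(k)}\}_{k\ge1}\subset S\cap P$ such that $e_k+e_k'\le\delta$ for all $k$ and $\|x^{(k)}-z(1)\|\le\delta$ for all large $k$.*

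For example, let $C$ be the cone of positive semidefinite matrices of order at least two, let $E=\{X:\operatorname{tr}X=1\}$, and let $f^0(X)=\operatorname{tr}(MX)$, where the symmetric matrix $M$ has a simple least eigenvalue. Take $z(s)=\nu(s)=v(s)v(s)^T$, where the unit vector $v(s)$ moves from an eigenvector of the least eigenvalue to one of the largest. Then arbitrarily small errors can carry the iterates to any neighborhood of a maximizer and keep them there. This holds for the von Neumann entropy, for $-\log\det$, and for every other Legendre kernel on the cone.

For semialgebraic zones our results give axiom (iv) an algorithmic meaning.

**Corollary 1.1.** *Let $S$ be semialgebraic and let $\psi:C\to R^1$ satisfy (i), (ii) and (vi). Then the following properties are equivalent:*

*(1) $C$ is a polyhedron, possibly $R^n$;*

*(2) $\psi$ satisfies (iv);*

*(3) the conclusion of Theorem 1.3(a) holds for every admissible $f$.*

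*If $n\le4$, they are also equivalent to:*

*(4) $(\psi,f)$ is stable for every admissible $f$.*

For bounded zones, semialgebraic or not, the equivalence of (1) and (2) is due to Pauwels [13].

The proofs rest on one observation: arbitrarily small errors can raise the objective through a level only if that level is a critical value of a difference of two convex functions on a face. The general principle that a Lyapunov function with few critical values controls perturbed trajectories is well known [2]. As in [22], we obtain $\delta$ by compactness and give no estimate for it.

Section 2 describes the boundary of the zone. Section 3 contains auxiliary results for Theorems 1.1 and 1.3, which are proved in Section 4. Section 5 shows how errors move the iterates along a path. Theorem 1.2 is proved in Section 6, and Theorem 1.4 and Corollary 1.1 in Section 7.

## 2. Preliminaries and Two Lemmas on the Boundary

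We write $D=D_\psi$ when the kernel is clear, and $B(u,r)$ for the open ball. Properties (iii) and (v) are not used in Sections 2–4.

Let $\psi$ satisfy (i), (ii) and (vi), and extend it by $\infty$ outside $C$. For each $p$, the function $\psi-\langle p,\cdot\rangle$ has a minimizer in $S$ by (vi), and no other minimizer by (ii). Hence $\partial\psi$ is empty outside $S$, and $\psi$ is a Legendre function [16, Theorem 26.1].

Now let $\psi$ be any Legendre function with zone $S$ and let $f$ be admissible. The minimum which defines $f_\lambda(y)$ is attained at some $x$. By the sum rule [16, Theorem 23.8], $\nabla\psi(y)\in\lambda\partial f(x)+\partial\psi(x)$. Thus $x\in S$, the minimizer $x=T_\lambda y$ is unique, and

$$\lambda(f(x)-f(u))\le\langle\nabla\psi(y)-\nabla\psi(x),x-u\rangle=D(u,y)-D(u,x)-D(x,y)$$

for $u\in\operatorname{dom}\psi$. In particular,

$$0\le D(T_\lambda y,y)\le\lambda(f(y)-f(T_\lambda y)).\tag{2.1}$$

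Summation gives (1.1) for Legendre functions and $u\in\operatorname{dom}\psi$, as in [5].

**Lemma 2.1.** *Let $\psi$ be a Legendre function with zone $S$. Let $y_j\in S$ and $p_j=\nabla\psi(y_j)$ satisfy $y_j\to z$, $\|p_j\|\to\infty$ and $p_j/\|p_j\|\to\nu$. If $x_j\to x$ and $\sup_jD(x_j,y_j)<\infty$, then both $x$ and $z$ maximize $\langle\nu,\cdot\rangle$ on $C$.*

*Proof.* Clearly $x\in C$. For each $u\in S$,

$$D(x_j,y_j)\ge D(x_j,y_j)-D(u,y_j)=\psi(x_j)-\psi(u)+\langle p_j,u-x_j\rangle.$$

The function $\psi$ is bounded from below on bounded sets. Dividing by $\|p_j\|$ and passing to the limit, we get $\langle\nu,u-x\rangle\le0$. The assertion about $z$ is the special case $x_j=y_j$. Lemma 2.1 is proved.

The next lemma is a local form of the theorem of Pauwels [13].

**Lemma 2.2.** *Let $\psi$ be a Bregman function with zone $S$. Then $P_i=C\cap[-i,i]^n$ is a polytope, possibly empty, for every natural number $i$.*

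*Proof.* Let $u\in C$. By (iv) there is $r>0$ such that $D(u,y)\le1$ for all $y\in S\cap B(u,2r)$. Let $z\in B(u,2r)$ be a boundary point of $C$. Apply Lemma 2.1 with $x_j=u$ and a suitable sequence $y_j\to z$. It shows that $u$ and $z$ lie in a common supporting hyperplane of $C$. Hence $[u,z]\cap S=\emptyset$.

Let $y\in S\cap B(u,r)$. The segment $[y,2y-u]$ lies in $B(u,2r)$. It contains no boundary point $z$, since otherwise $y\in[u,z]\cap S$. Thus $2y-u\in S$. By continuity, $2x-u\in C$ for all $x\in C\cap B(u,r)$.

A cube has the same local property. Therefore each $u\in P_i$ has a neighborhood in which every $x\in P_i\setminus\{u\}$ is the midpoint of $u$ and $2x-u\in P_i$. By compactness, $P_i$ has finitely many extreme points. Lemma 2.2 is proved.

## 3. Auxiliary Results for Theorems 1.1 and 1.3

In Sections 3 and 4, $\psi$ is a Bregman function with zone $S$ and $f$ is admissible. Let $\mathcal F$ be the countable family of all nonempty faces of the polytopes $P_i$, including these polytopes themselves. Every point of $C$ lies in the relative interior $\operatorname{ri}F$ of some $F\in\mathcal F$.

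For $\lambda>0$ let $V_\lambda(f)$ be the set of values $f(z)$ at the points $z\in\operatorname{dom}f$ with the following property:

(P1) There are $F\in\mathcal F$ and $p\in R^n$ such that $z\in\operatorname{ri}F$ and $z$ minimizes both $\psi-\langle p,\cdot\rangle$ and $\lambda f+\psi-\langle p,\cdot\rangle$ on $F$.

**Lemma 3.1.** *Let $\lambda>0$ and $t\in R^1\setminus V_\lambda(f)$. Then there is $\delta_0>0$ such that $f_\lambda(y)\le t-\delta_0$ whenever $y\in S$, $f(w)\le t$ and $\|y-w\|\le\delta_0$.*

*Proof.* Suppose not. Then there are $w_j\in C$ and $y_j\in S$ such that $f(w_j)\le t$, $\|y_j-w_j\|\le1/j$ and

$$f(x)+\lambda^{-1}D(x,y_j)>t-1/j\quad\text{for all }x\in C.\tag{3.1}$$

Passing to a subsequence, we may assume that $w_j$ and $y_j$ converge to a point $z$ with $f(z)\le t$. By (iv), $D(z,y_j)\to0$. Hence (3.1) with $x=z$ gives $f(z)=t$.

Choose $F\in\mathcal F$ with $z\in\operatorname{ri}F$, and let $p_j$ be the orthogonal projection of $\nabla\psi(y_j)$ on the span of $F-z$. For $x\in F$,

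$$0\le D(x,y_j)=D(z,y_j)+\psi(x)-\psi(z)-\langle p_j,x-z\rangle.\tag{3.2}$$

Thus $\langle p_j,x-z\rangle$ is bounded from above, uniformly in $j$ and $x\in F$. Since $z\in\operatorname{ri}F$, the sequence $\{p_j\}$ is bounded, and we may assume that $p_j\to p$. In the limit, (3.2) and (3.1) give

$$\psi(x)-\psi(z)-\langle p,x-z\rangle\ge\max\{0,\ \lambda(f(z)-f(x))\},\qquad x\in F.$$

This is (P1). Hence $t\in V_\lambda(f)$, a contradiction. Lemma 3.1 is proved.

The next proof combines Lemma 3.1 with a finite-time compactness argument of the kind used in [22].

**Lemma 3.2.** *If $V_{1/i}(f)$ has measure zero for every natural number $i$, then $(\psi,f)$ is stable.*

*Proof.* Let $\epsilon,\bar\lambda,u,K$ be given. Decreasing $\bar\lambda$, we may assume that $\bar\lambda=1/i$. Choose $t\in(f_*,f_*+\epsilon)\setminus V_{\bar\lambda}(f)$, and let $\delta_0$ be given by Lemma 3.1. Consider a $\delta$-trajectory with $\delta\le\delta_0$ and all $\lambda_k\ge\bar\lambda$. By (1.3), for $k\ge1$,

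$$f(w^{(k)})\le t\quad\Longrightarrow\quad f(w^{(k+1)})\le f_{\bar\lambda}(x^{(k)})+\delta\le t.\tag{3.3}$$

Suppose that for every $j$ there is a $(1/j)$-trajectory $x_j^{(k)},w_j^{(k)}$, with steps $\lambda_{k,j}\ge\bar\lambda$ and $x_j^{(0)}\in K$, which violates (1.4). By a diagonal argument we may assume that $x^{(0)}_j\to x^{(0)}\in K$ and that $\lambda_{k,j}\to\lambda_k\in[\bar\lambda,\infty]$ for each $k$. Put $x^{(k+1)}=T_{\lambda_k}x^{(k)}$ as long as $\lambda_0,\dots,\lambda_k$ are finite.

Assume that $x_j^{(k)}\to x^{(k)}\in S$ for some $k$. For every $x\in C$,

$$f(w_j^{(k+1)})+\lambda_{k,j}^{-1}D(w_j^{(k+1)},x_j^{(k)})\le f(x)+\lambda_{k,j}^{-1}D(x,x_j^{(k)})+1/j.\tag{3.4}$$

If $\lambda_k=\infty$, the choice $x=u$ shows that $f(w_j^{(k+1)})\to f_*$.

If $\lambda_k<\infty$, take $x=x^{(k+1)}$. The right-hand side of (3.4) tends to $f_{\lambda_k}(x^{(k)})$, so $\{w_j^{(k+1)}\}_j$ is bounded. Since $D$ is continuous on $C\times S$ and $f$ is lower semicontinuous, every cluster point of this sequence equals $T_{\lambda_k}x^{(k)}$. Using (3.4) again, we obtain

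$$w_j^{(k+1)}\to x^{(k+1)},\qquad x_j^{(k+1)}\to x^{(k+1)},\qquad f(w_j^{(k+1)})\to f(x^{(k+1)}).\tag{3.5}$$

Let $N\ge1$ be the first index such that $\lambda_{N-1}=\infty$ or $f(x^{(N)})<t$. It exists by (1.1). By induction, $f(w_j^{(N)})<t$ for all large $j$. For all large $j$, (3.3) therefore gives (1.4) for every $k\ge N$. For each of the finitely many $k$ with $1\le k<N$, (3.5) and (1.1) give (1.4) for all large $j$. This contradicts the choice of the trajectories. Lemma 3.2 is proved.

It remains to estimate $V_\lambda(f)$. For proper lower semicontinuous convex functions $a,b$ on $R^d$ put

$$\operatorname{crit}(a,b)=\{a(z)-b(z):\ \partial a(z)\cap\partial b(z)\ne\emptyset\}.$$

We use two published theorems.

(B) Bates [1]: the critical values of a function $R^2\to R^1$ with Lipschitz gradient form a set of measure zero.

(ELR) Ewald, Larman and Rogers [8]: the unit vectors parallel to segments in the boundary of a compact convex subset of $R^d$ form a set of $\sigma$-finite $(d-2)$-dimensional Hausdorff measure.

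The next lemma is a form of the Morse–Sard theorem for differences of convex functions in the plane, which is due to Landis and to Pavlica and Zajíček (see [14]). The regularization used in its proof appears in [11].

**Lemma 3.3.** *If $d\le2$, then $\operatorname{crit}(a,b)$ has measure zero.*

*Proof.* Adding variables, we may assume that $d=2$. The Moreau envelope $\tilde a(y)=\min_x\{a(x)+\|x-y\|^2/2\}$ has a Lipschitz gradient. If $p\in\partial a(z)$, then

$$\tilde a(z+p)=a(z)+\|p\|^2/2,\qquad\nabla\tilde a(z+p)=p.$$

The same holds for $b$. Thus every element of $\operatorname{crit}(a,b)$ is a critical value of $\tilde a-\tilde b$, and (B) applies. Lemma 3.3 is proved.

In (P1) the difference of the two convex functions is itself convex. This gains one dimension. The representation $z_m=A(z')-B(z')$ in the next proof goes back to Zajíček's description of the singular sets of convex functions [21].

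**Lemma 3.4.** *Let $1\le m\le3$, let $g,\varphi$ be proper lower semicontinuous convex functions on $R^m$, and let $\operatorname{dom}g$ be bounded. Let $Z$ be the set of points $z$ for which there are $q,v\in R^m$ with*

$$v\in\partial\varphi(z),\qquad q\in\partial g(z),\qquad q+v\in\partial g(z).\tag{3.6}$$

*Then $\varphi(Z)$ has measure zero.*

*Proof.* If $v=0$, then $\varphi(z)=\inf\varphi$. By symmetry it suffices to treat the points with $v_m\ne0$. Write $x=(x',x_m)$. Choose an integer $L>\|v\|$ and rational numbers $\alpha<\beta$ which lie between $q_m$ and $q_m+v_m$.

We construct functions $a,b$ on $R^{m-1}$, depending only on $g$, $\varphi$ and $(L,\alpha,\beta)$, such that $\varphi(z)\in\operatorname{crit}(a,b)$. Since there are countably many triples, Lemma 3.3 will complete the proof.

Put

$$A(x')=\frac{\min_s\{g(x',s)-\alpha s\}}{\beta-\alpha},\qquad B(x')=\frac{\min_s\{g(x',s)-\beta s\}}{\beta-\alpha}.$$

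These convex functions are proper and lower semicontinuous, because $\operatorname{dom}g$ is bounded. Let $q^\alpha$ and $q^\beta$ be the points of the segment $[q,q+v]\subset\partial g(z)$ whose last coordinates are $\alpha$ and $\beta$. The subgradient inequalities for $q^\alpha$ and $q^\beta$ show that, for $x'=z'$, both minima are attained at $s=z_m$. They also show that

$$\xi:=\frac{(q^\alpha)'}{\beta-\alpha}\in\partial A(z'),\qquad \eta:=\frac{(q^\beta)'}{\beta-\alpha}\in\partial B(z').$$

Since $q^\beta-q^\alpha=(\beta-\alpha)v/v_m$, we have

$$A(z')-B(z')=z_m,\qquad v_m(\eta-\xi)=v'.\tag{3.7}$$

Let $\varphi^*$ be the conjugate of $\varphi$. Define $b=L(A+B)$ and

$$a(x')=\sup_h\{\langle h',x'\rangle-\varphi^*(h)+(L+h_m)A(x')+(L-h_m)B(x')\},$$

where $h$ runs over the points of $\operatorname{dom}\varphi^*$ with $\|h\|<L$. The coefficients $L\pm h_m$ are positive, so $a$ is convex and lower semicontinuous.

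By (3.7), at $x'=z'$ the expression in braces equals $\langle h,z\rangle-\varphi^*(h)+b(z')$. Its supremum is attained at $h=v$. Hence $a$ is proper and $a(z')-b(z')=\varphi(z)$. Moreover, $\partial a(z')$ contains the vector

$$v'+(L+v_m)\xi+(L-v_m)\eta=L(\xi+\eta),$$

which also belongs to $\partial b(z')$. Thus $\varphi(z)\in\operatorname{crit}(a,b)$. Lemma 3.4 is proved.

The last lemma of this section is essentially the theorem of Pokorný and Rataj [15] on tangent hyperplanes to graphs of differences of convex functions. That theorem builds on a construction of Pavlica and Zajíček; see also [9]. We include a short proof.

**Lemma 3.5.** *Let $m\ge1$ and let $a,b$ be proper lower semicontinuous convex functions on $R^m$ with bounded domains. Then $\operatorname{crit}(a-\langle c,\cdot\rangle,b)$ has measure zero for almost every $c\in R^m$.*

*Proof.* The conjugates $a^*$ and $b^*$ are finite and continuous. For each natural number $i$, let $K_i\subset R^{m+2}$ be the convex hull of the points $(q,a^*(q),1)$ and $(q,b^*(q),0)$ with $\|q\|\le i$. This set is compact.

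Let $t\in\operatorname{crit}(a-\langle c,\cdot\rangle,b)$. Then there are $z$ and $p\in\partial b(z)$ such that $p+c\in\partial a(z)$ and

$$t=a(z)-\langle c,z\rangle-b(z)=b^*(p)-a^*(p+c).$$

By Fenchel's inequality, the nonconstant affine function

$$(q,r,s)\mapsto\langle q,z\rangle-r-sa(z)-(1-s)b(z)$$

is nonpositive on $K_i$. It vanishes at $(p+c,a^*(p+c),1)$ and at $(p,b^*(p),0)$. For large $i$, the segment joining these points therefore lies in the boundary of $K_i$. Its direction is $(c,-t,1)$.

Normalizing this vector gives a diffeomorphism from the space $R^{m+1}$ of pairs $(c,t)$ onto an open hemisphere. By (ELR), the pairs $(c,t)$ considered above form a null set. Fubini's theorem completes the proof of Lemma 3.5.

## 4. Proofs of Theorems 1.1 and 1.3

Fix $\lambda=1/i$ and a face $F\in\mathcal F$ which meets $\operatorname{dom}f$. There are countably many such pairs. By Lemma 3.2, it suffices to show that the contribution of $F$ to $V_\lambda(f)$ has measure zero. Let $m=\dim F$. If $m=0$, there is at most one value, so assume that $m\ge1$.

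Identify the affine hull of $F$ isometrically with $R^m$. Let $g$ and $\varphi$ be the restrictions of $\psi+\iota_F$ and $\lambda f$ to it. If $z$ satisfies (P1) with the face $F$, then there is

$$p\in\partial g(z)\cap\partial(g+\varphi)(z).\tag{4.1}$$

Since $z\in\operatorname{int}\operatorname{dom}g\cap\operatorname{dom}\varphi$, the sum rule gives $p=q+v$ with $q\in\partial g(z)$ and $v\in\partial\varphi(z)$. Thus (3.6) holds. If $g$ is differentiable on $\operatorname{ri}F$, then $v=0$, and $F$ contributes at most the single value $\lambda^{-1}\inf\varphi$.

*Proof of Theorem 1.1.* If $m=n$, then $\operatorname{ri}F\subset S$, so $g$ is differentiable on $\operatorname{ri}F$. Otherwise $m\le n-1\le3$, and Lemma 3.4 applies. Theorem 1.1 is proved.

*Proof of Theorem 1.3.* Under the assumption of (b), the convex function $g$ has two-sided partial derivatives at every point of $\operatorname{ri}F$. Hence it is differentiable there [16, Theorem 25.2]. This proves (b).

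To prove (a), note that the restriction of $\lambda\langle c,\cdot\rangle$ to the affine hull of $F$ has the form $\langle c_F,\cdot\rangle+\kappa(c)$, where $\kappa(c)$ is a constant and $c\mapsto c_F$ is a linear map of $R^n$ onto $R^m$. Apply (4.1) to $f-\langle c,\cdot\rangle$. The contribution of $F$ to $V_\lambda(f-\langle c,\cdot\rangle)$ is then contained in

$$\lambda^{-1}\big(\operatorname{crit}(g+\varphi-\langle c_F,\cdot\rangle,\ g)-\kappa(c)\big).$$

By Lemma 3.5, this set has measure zero for almost every $c_F$, and hence for almost every $c$. The union of the exceptional sets over all $i$ and $F$ is null. Theorem 1.3 is proved.

## 5. An Auxiliary Result for Theorems 1.2 and 1.4

Let $\psi$ be a Legendre function with zone $S$. Let $f=f^0+\iota_P$ be admissible, where $f^0:R^n\to R^1$ is convex and $P$ is closed and convex. Fix $\{\lambda_k\}\subset[\bar\lambda_0,\bar\lambda_1]\subset(0,\infty)$. For $y,y'\in S\cap P$ put

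$$\omega(y)=\sup\{\|T_\lambda y-y\|+f(y)-f(T_\lambda y):\ \lambda\in[\bar\lambda_0,\bar\lambda_1]\},$$

$$d(y',y)=\|y'-y\|+|f(y')-f(y)|+\bar\lambda_0^{-1}D(y',y).$$

Since $f_\lambda(y)\ge f(T_\lambda y)$, a step from $x^{(k)}=y$ to $x^{(k+1)}=y'$ satisfies

$$e_k+e'_k\le\omega(y)+d(y',y).\tag{5.1}$$

**Lemma 5.1.** *Let $\delta,\eta>0$ and assume that $\omega\le\delta/2$ on the set $U=\{y\in S:\ f(y)<f_*+\eta\}$. Let $y:[0,1]\to S\cap P$ be continuous, with $y(0)\in U$ and $\omega(y(s))\le\delta/2$ for all $s$. Then for each $x^{(0)}\in S$ there are $N\ge1$ and $x^{(1)},\dots,x^{(N)}\in S\cap P$ such that $x^{(N)}=y(1)$ and $e_k+e_k'\le\delta$ for all $k<N$.*

*Proof.* The set $S\cap P$ is dense in $P$, so $\inf_Sf=f_*$. By (1.1), finitely many exact steps lead from $x^{(0)}$ to a point of $U$.

The set $U$ is convex. Join this point to $y(0)$ by a segment and continue along $y(\cdot)$. We obtain a continuous path in $S\cap P$ on which $\omega\le\delta/2$. The function $d$ is continuous on $(S\cap P)^2$ and vanishes on the diagonal. Hence the path has a finite subdivision whose consecutive points satisfy $d\le\delta/2$. Take these points as the next iterates and apply (5.1). Lemma 5.1 is proved.

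## 6. Proof of Theorem 1.2

**The box.** The set $C$ has a boundary point, and for large $i$ this point lies in $(-i,i)^n$. By Lemma 2.2 it belongs to a facet of the $n$-dimensional polytope $P_i$. Choose a point of $(-i,i)^n$ in the relative interior of this facet. Near this point, $C$ coincides with a half-space. We may therefore choose orthonormal coordinates centered at it, and $r>0$, such that

$$C\cap(-2r,2r)^n=\{x\in(-2r,2r)^n:\ x_n\ge0\}.\tag{6.1}$$

By convexity, $x_n>0$ on $S$. Put

$$Q=[-r,r]^{n-1}\times[0,r],\qquad\ell(x)=x_1/\bar\lambda_1,\qquad f=\ell+\iota_Q.$$

The change of origin alters $\ell$ only by a constant, which does not affect the algorithm.

**The kernel.** By a theorem of Whitney [19] (see also [10]), there are $W\in C^2(R^3)$ and a continuous path $\gamma:[0,1]\to R^3$ such that $\nabla W(\gamma(s))=0$ for all $s$ and $W\circ\gamma$ is not constant. Pass to a subpath running from a minimum of $W\circ\gamma$ to a maximum. Then rescale the variables and the values, and multiply by a cutoff function equal to one near the path. We may thus assume that, for some $H>0$,

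$$\gamma([0,1])\subset[-r,r]^3,\qquad -r=W(\gamma(0))\le W(\gamma(s))\le W(\gamma(1))=r,$$

and $\|\nabla^2W\|\le H$ on $R^3$. Since $n\ge5$, the coordinate $x_n$ is not among $x_1,\dots,x_4$. Define

$$h(x)=x_1-W(x_2,x_3,x_4),\qquad\chi(x)=\sqrt{h(x)^2+x_n^2}+\frac{H+1}{2}\|x\|^2.$$

The function $\chi$ is the supremum, over $\alpha^2+\beta^2\le1$, of the functions

$$\alpha h(x)+\beta x_n+\frac{H+1}2\|x\|^2.$$

The Hessian of each of them is at least the identity. Hence $\chi-\|\cdot\|^2/2$ is convex. Clearly $\chi$ is of class $C^2$ on $S$.

Put $\psi=\psi_0+\chi$. Properties (i) and (ii) are evident. Properties (iii) and (v) follow from $D_\psi\ge D_{\psi_0}$. Property (iv) holds because the finite convex function $\chi$ is Lipschitz on bounded sets. Finally, for each $p$ the strongly convex function $\psi-\langle p,\cdot\rangle$ attains its minimum on $C$. By the sum rule, $\partial\psi_0$ is nonempty at the minimizer, so the minimizer lies in $S$. This gives (vi).

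**A path on which exact steps are small.** For $s\in[0,1]$ and $0<\tau\le r$ put

$$y(s,\tau)=(W(\gamma(s)),\gamma(s),0,\dots,0,\tau)\in S\cap Q,$$

where the zeros are absent if $n=5$. We claim that

$$\lim_{\tau\to0}\ \sup_{s\in[0,1]}\omega(y(s,\tau))=0.\tag{6.2}$$

Let $y=y(s,\tau)$. Then $h(y)=0$ and $\nabla h(y)=(1,0,\dots,0)$. By Taylor's formula,

$$|h(x)|\ge|x_1-y_1|-\frac H2\|x-y\|^2.$$

The gradient of $\sqrt{h^2+x_n^2}$ at $y$ is $(0,\dots,0,1)$. Hence for all $x$

$$D_\chi(x,y)=\sqrt{h(x)^2+x_n^2}-x_n+\frac{H+1}2\|x-y\|^2\ge|x_1-y_1|-x_n+\frac12\|x-y\|^2.$$

Take $x=T_\lambda y\in Q$ with $\lambda\le\bar\lambda_1$. By (2.1), $D_\psi(x,y)\le|x_1-y_1|$. Therefore

$$D_{\psi_0}(x,y)+\frac12\|x-y\|^2\le x_n\le r.\tag{6.3}$$

Now consider any sequence of such pairs $(x,y)$ with $\tau\to0$. Pass to a subsequence along which $x\to\bar x$, $y\to\bar y$ and $\nabla\psi_0(y)/\|\nabla\psi_0(y)\|\to\nu$. The point $\bar y$ lies on the boundary of $C$. By (6.3) and Lemma 2.1, applied to $\psi_0$, both $\bar x$ and $\bar y$ maximize $\langle\nu,\cdot\rangle$ on $C$.

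By (6.1), the only outer unit normal at $\bar y$ is $(0,\dots,0,-1)$. Hence $\bar x_n=0$, and (6.3) gives $\bar x=\bar y$. This proves (6.2).

**The sequence.** Let $\delta>0$. By (2.1) and strong convexity,

$$\|T_\lambda y-y\|^2\le2\bar\lambda_1(f(y)-f_*),\qquad y\in S\cap Q,\quad\lambda\le\bar\lambda_1.$$

Thus the first assumption of Lemma 5.1 holds for some $\eta>0$. Also $y(0,\tau)\in X_*\cap S\subset U$.

Put $z=\lim_{\tau\to0}y(1,\tau)$. This point maximizes $\ell$ on $Q$. By (6.2) and (iv),

$$\theta(\tau):=\sup_s\omega(y(s,\tau))+\tau+\bar\lambda_0^{-1}D_\psi(z,y(1,\tau))\to0\quad\text{as }\tau\to0.$$

Choose a decreasing sequence $\tau_j\to0$, $j\ge0$, such that $\sum_j\theta(\tau_j)\le\delta/2$. By Lemma 5.1, we can reach $x^{(N)}=y(1,\tau_0)$ in finitely many steps, each with $e_k+e_k'\le\delta$. Continue with $x^{(N+j)}=y(1,\tau_j)$.

The point $x^{(N+j+1)}$ lies on the segment from $x^{(N+j)}$ to $z$, and $f$ is constant on this segment. By convexity,

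$$D_\psi(x^{(N+j+1)},x^{(N+j)})\le D_\psi(z,x^{(N+j)}).$$

Now (5.1) gives $e_{N+j}+e'_{N+j}\le\theta(\tau_j)$. Thus the errors are summable and bounded by $\delta$, and $x^{(k)}\to z$. Theorem 1.2 is proved.

## 7. Proofs of Theorem 1.4 and Corollary 1.1

*Proof of Theorem 1.4.* Let $\{\lambda_k\}\subset[\bar\lambda_0,\bar\lambda_1]$. Since $X_*$ is a single point, $f$ has bounded sublevel sets and is admissible. One exact step leads into $S\cap E$.

By the sum rule and [16, Theorem 26.1], the restriction of $\psi$ to $E$ is a Legendre function with zone $S\cap E$. The closure of this zone is $P$, and the Bregman distance on $E$ is unchanged. Replacing $\nu(s)$ by its projection on the direction space of $E$, we may assume that $E=R^n$ and $P=C$. Since $P$ is not a single point, $\nu(s)\ne0$.

For $\tau>0$ let $y(s,\tau)$ be the minimizer of

$$\tau\psi(x)+\frac12\|x-z(s)-\nu(s)\|^2.\tag{7.1}$$

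It depends continuously on $s$, because the Euclidean proximal mapping is nonexpansive. It lies in $S$ and satisfies

$$\tau\nabla\psi(y(s,\tau))=z(s)+\nu(s)-y(s,\tau).\tag{7.2}$$

Let $s_j\to s$, $\tau_j\to0$ and $y_j=y(s_j,\tau_j)$. Compare the value of (7.1) at $y_j$ with its value at an arbitrary point of $S$. Since $\psi$ has an affine minorant, $\{y_j\}$ is bounded, and each of its cluster points is the point of $C$ nearest to $z(s)+\nu(s)$. This point is $z(s)$. Hence $y_j\to z(s)$, and (7.2) gives $\tau_j\nabla\psi(y_j)\to\nu(s)$.

Let $x_j=T_{\mu_j}y_j$ with $\mu_j\in[\bar\lambda_0,\bar\lambda_1]$. By (2.1), the sequences $\{x_j\}$ and $\{D(x_j,y_j)\}$ are bounded. By Lemma 2.1, every cluster point of $\{x_j\}$ maximizes $\langle\nu(s),\cdot\rangle$ on $C$. Hence $x_j\to z(s)$. We have shown that

$$\lim_{\tau\to0}\ \sup_s\big(\omega(y(s,\tau))+\|y(s,\tau)-z(s)\|\big)=0.\tag{7.3}$$

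If $y\in S$ and $f(y)<f_*+\eta$, then both $y$ and $T_\lambda y$ lie in $\{f<f_*+\eta\}$. The diameter of this set tends to zero with $\eta$. So the first assumption of Lemma 5.1 holds for some $\eta>0$.

By (7.3), for small $\tau$ the path $y(\cdot,\tau)$ satisfies the other assumptions, and $\|y(1,\tau)-z(1)\|\le\delta$. Reach $y(1,\tau)$ by Lemma 5.1, and keep the sequence constant afterwards. By (5.1), each later step has $e_k+e'_k\le\delta/2$. Theorem 1.4 is proved.

**Lemma 7.1.** *Let $C$ be semialgebraic and not a polyhedron. Then there are a two-dimensional affine subspace $E$ which meets $S$ and a ball $B(\nu_0,r)\subset R^n$ with the following property. For each $\nu\in B(\nu_0,r)$, the function $\langle\nu,\cdot\rangle$ has a unique maximizer $\zeta(\nu)$ on $C\cap E$, and the map $\zeta$ is continuous and nonconstant.*

*Proof.* Necessarily $n\ge2$. The boundary of $C$ is a semialgebraic topological hypersurface. It is a finite disjoint union of connected smooth submanifolds [3]. Those of dimension $n-1$ are relatively open in the boundary, and their union is dense in it.

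Suppose that all of these have zero second fundamental form. Then each lies in a supporting hyperplane, and finitely many supporting hyperplanes cover the boundary. The intersection of the corresponding open half-spaces is connected, contains $S$ and contains no boundary point. Hence it equals $S$, and $C$ is a polyhedron, contrary to the assumption.

Thus the boundary is smooth near some point $z$ and has nonzero normal curvature there in some tangent direction. Let $\nu_0$ be the outer unit normal at $z$. Let $E$ be the plane through $z$ parallel to this direction and to $\nu_0$. Then $E$ meets $S$, and near $z$ the relative boundary of $C\cap E$ is a smooth curve with nonzero curvature. The normal map of this curve is a local diffeomorphism.

For $\nu$ near $\nu_0$, let $\zeta(\nu)$ be the point of the curve whose outer normal has the direction of the projection of $\nu$ on the direction space of $E$. It is a strict local maximizer of $\langle\nu,\cdot\rangle$ on $C\cap E$. By convexity it is the unique global maximizer. The map $\zeta$ is continuous and nonconstant. Lemma 7.1 is proved.

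In the situation of Lemma 7.1 put

$$f=-\langle\nu_0,\cdot\rangle+\iota_{C\cap E}.\tag{7.4}$$

Let $\|c\|<r$. Join $\nu_0+c$ by a segment $\nu(s)$ in $B(\nu_0,r)$ to a vector at which $\zeta$ takes a different value, and put $z(s)=\zeta(\nu(s))$. Then Theorem 1.4 applies to $f-\langle c,\cdot\rangle$ and to every Legendre function with zone $S$. Arbitrarily small errors can therefore keep the objective values above the minimum by a fixed positive amount at all late iterations.

*Proof of Corollary 1.1.* Assume (1) and let $u\in C$. For $y\in S$ near $u$ we have $2y-u\in C$. By the gradient inequality,

$$0\le D(u,y)\le\psi(u)-2\psi(y)+\psi(2y-u)\to0\quad\text{as }y\to u.$$

This is (2).

The proofs of Theorems 1.1 and 1.3 use only (i), (ii), (iv) and (vi). Hence (2) implies (3), and it implies (4) if $n\le4$.

Finally, assume that (1) fails, and let $f$ be given by (7.4). We have just seen that $(\psi,f-\langle c,\cdot\rangle)$ is not stable for any $c$ with $\|c\|<r$, including $c=0$. Thus both (3) and (4) fail. Corollary 1.1 is proved.

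## References

1. S. M. Bates, Toward a precise smoothness hypothesis in Sard's theorem, *Proc. Amer. Math. Soc.*, **117** (1993), 279-283.

2. M. Benaïm, Dynamics of stochastic approximation algorithms, in: *Séminaire de Probabilités XXXIII*, Lecture Notes in Math., **1709**, Springer, Berlin, 1999, 1-68.

3. J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

4. Y. Censor and S. A. Zenios, The proximal minimization algorithm with D-functions, *J. Optim. Theory Appl.*, **73** (1992), 451-464.

5. G. Chen and M. Teboulle, Convergence analysis of a proximal-like minimization algorithm using Bregman functions, *SIAM J. Optim.*, **3** (1993), 538-543.

6. H. Chen, J. Li and A. M.-C. So, Spurious stationarity and hardness results for Bregman proximal-type algorithms, arXiv:2404.08073.

7. J. Eckstein, Approximate iterations in Bregman-function-based proximal algorithms, *Math. Programming*, **83** (1998), 113-123.

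8. G. Ewald, D. G. Larman and C. A. Rogers, The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space, *Mathematika*, **17** (1970), 1-20.

9. J. H. G. Fu, D. Pokorný and J. Rataj, Kinematic formulas for sets defined by differences of convex functions, *Adv. Math.*, **311** (2017), 796-832.

10. P. Hajłasz, Whitney's example by way of Assouad's embedding, *Proc. Amer. Math. Soc.*, **131** (2003), 3463-3467.

11. J.-B. Hiriart-Urruty, How to regularize a difference of convex functions, *J. Math. Anal. Appl.*, **162** (1991), 196-209.

12. B. K. Le, B. S. Mordukhovich and M. A. Théra, Inexact proximal point and Tseng algorithms with nonsummable errors to solve monotone inclusions, arXiv:2606.01536.

13. E. Pauwels, On the nature of Bregman functions, arXiv:2302.02689.

14. D. Pavlica and L. Zajíček, Morse–Sard theorem for d.c. functions and mappings on $R^2$, *Indiana Univ. Math. J.*, **55** (2006), 1195-1207.

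15. D. Pokorný and J. Rataj, Normal cycles and curvature measures of sets with d.c. boundary, *Adv. Math.*, **248** (2013), 963-985.

16. R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

17. O. Schlisselberg, U. Sherman, T. Koren and Y. Mansour, The hidden cost of approximation in online mirror descent, arXiv:2511.22283.

18. M. V. Solodov and B. F. Svaiter, An inexact hybrid generalized proximal point algorithm and some new results on the theory of Bregman functions, *Math. Oper. Res.*, **25** (2000), 214-230.

19. H. Whitney, A function not constant on a connected set of critical points, *Duke Math. J.*, **1** (1935), 514-517.

20. L. Yang and K.-C. Toh, Bregman proximal point algorithm revisited: a new inexact version and its inertial variant, *SIAM J. Optim.*, **32** (2022), 1523-1554.

21. L. Zajíček, On the differentiation of convex functions in finite and infinite dimensional spaces, *Czechoslovak Math. J.*, **29** (1979), 340-348.

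22. A. J. Zaslavski, Convergence of a proximal-like algorithm in the presence of computational errors, *Taiwanese J. Math.*, **14** (2010), 2307-2328.

23. A. J. Zaslavski, Convergence of a proximal point method in the presence of computational errors in Hilbert spaces, *SIAM J. Optim.*, **20** (2010), 2413-2421.
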